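# The Price of Markovian Policies in Risk-Sensitive Reinforcement Learning with Optimized Certainty Equivalents

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal policies for a static risk measure are generally history-dependent, yet many practical methods return Markovian policies. We determine how much this restriction can cost. Suppose rewards are nonnegative, returns lie in $[0,1]$, and some policy attains an optimized certainty equivalent (OCE) of $v$ for a utility of scale $V$. We prove that a deterministic Markovian policy attains $\Omega\big(v\log\log(V/v)/\log(V/v)\big)$, regardless of the horizon and the numbers of states and actions. For conditional value-at-risk (CVaR) at level $\tau$, we show that the worst-case factor is $(1+o(1))\log\frac1{\tau v}/\log\log\frac1{\tau v}$. The policy achieving it comes from solving an augmented MDP and then never updating the budget. Improving this guarantee by a constant factor is NP-hard, even if a Markovian policy of value $v$ is promised to exist. We also prove matching bounds of the same order for concave expected utilities.

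## 1 Introduction

In risk-neutral reinforcement learning (RL), nothing is lost by acting on the current state and time alone. This fails once the mean of the return $Z=\sum_{h=1}^H r_h$ is replaced by a risk measure. We consider the optimized certainty equivalents (Ben-Tal and Teboulle, 2007),

$$\mathrm{OCE}_u(\pi):=\max_{b\in\mathbb R}\big\{b+\mathbb E_\pi[u(Z-b)]\big\}.\tag{1}$$

They include entropic risk, monotone mean-variance and $\mathrm{CVaR}_\tau$, the last with $u(t)=\min(t/\tau,0)$.

Wang, Liang, Kallus and Sun (2024) reduce OCE RL to risk-neutral RL in an augmented MDP (AugMDP), whose state includes a budget that records past rewards. To motivate the augmentation, they exhibit an MDP where the optimal CVaR is $0.75$ and Markovian policies reach only $0.5$. This leaves open what the budget is worth in general. Could Markovian policies always be within a constant factor of optimal? Or could their losses compound with the horizon? The answer matters in practice, since tracking the budget requires observing rewards at deployment, and widely used methods do not track it.

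We show that neither is the case. Write

$$\ell(x):=\frac{L}{\log L},\qquad L=\max\{\log x,\,e\},$$

and let $V_u^{\max}=|u(-1)|$. When the optimal value is $v$, Markovian policies lose at most a factor $O(\ell(V_u^{\max}/v))$, and CVaR attains this rate.

First, in Section 3, we treat CVaR. We solve an AugMDP with a truncated exponential loss and run its greedy policy with the budget *frozen*. The resulting policy is Markovian. A concavity property of the augmented value function controls its lower tail more tightly than a Chernoff bound does. Optimizing an entropic risk cannot give the same guarantee, whatever its parameter.

Next, in Section 4, we treat every OCE. The part of $u$ below zero reduces to CVaR. The part above zero is a concave expected utility, which we handle with entropic policies and one risk-neutral problem whose rewards are marginal utilities. Finally, Section 5 gives matching lower bounds.

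Our contributions are as follows.

1. For every OCE, we construct a Markovian policy within a factor $O(\ell(V_u^{\max}/v))$ of the history-dependent optimum, in polynomial time. (Theorem 4.1)
2. For CVaR, we identify the worst-case factor as $(1+o(1))\,\ell(1/(\tau v))$. The same factor is the threshold of NP-hardness for optimizing over Markovian policies. (Theorems 3.1 and 5.1)
3. For concave expected utilities, we show that the worst-case factor has order $\ell(1/v)$. In particular, it is unbounded. (Theorems 4.2 and 5.2)

### 1.1 Related Works

**State augmentation.** Budget augmentation solves static CVaR and utility problems exactly (Bäuerle and Ott, 2011; Bäuerle and Rieder, 2014). Wang et al. (2024) extend it to OCEs and prove learning guarantees. The separations from Markovian policies that we know in this setting are individual examples with constant gaps. Poiani et al. (2026) give a constant-factor separation for the related max@$k$ objective. Mannor and Tsitsiklis (2011) separate policy classes and prove NP-hardness for exact mean-variance optimization.

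**Risk with Markovian policies.** Entropic risk has Markovian optimal policies (Howard and Matheson, 1972). So does entropic value-at-risk, which therefore serves as a tractable surrogate for CVaR (Hau et al., 2023). Marthe et al. (2023) show that entropic risks are essentially the only continuous objectives that unaugmented dynamic programming optimizes exactly. Distributional methods often act greedily on the risk of the reward-to-go (Dabney et al., 2018), which need not optimize the static risk (Lim and Malik, 2022).

**Adaptivity gaps and strategy complexity.** In stochastic probing, non-adaptive strategies lose only a constant factor for monotone submodular objectives, including concave functions of a sum (Gupta et al., 2017; Bradač et al., 2019). Theorem 5.2 shows that the analogue for Markovian policies is false. Its building block is adapted from the tree that Kiefer et al. (2019) used for Büchi objectives.

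## 2 Preliminaries

We consider an MDP with finite state and action spaces, horizon $H$ and initial state $s_1$. At step $h$, the pair $(r_h,s_{h+1})$ is drawn from a finitely supported law determined by $(h,s_h,a_h)$. Rewards are nonnegative, and $Z\le1$ almost surely under every policy. We write $Y_h=\sum_{t\ge h}r_t$ for the reward-to-go. Logarithms are natural.

The utility $u:\mathbb R\to\mathbb R$ is concave and nondecreasing, with $u(0)=0$ and $u(t)\le t$. Hence $V_u^{\max}=|u(-1)|\ge1$, and the maximum in (1) is attained in $[0,1]$. For CVaR we have $V_u^{\max}=1/\tau$, and we write

$$C_\tau(\pi,b):=b-\tau^{-1}\mathbb E_\pi(b-Z)_+,\qquad \mathrm{CVaR}_\tau(\pi)=\max_bC_\tau(\pi,b).$$

A policy is *Markovian* if its action distribution depends only on $(h,s_h)$. The superscripts $\star$ and $\mathsf M$ denote the optimum over history-dependent and over Markovian policies, as in $\mathrm{OCE}^\star_u$ and $\mathrm{OCE}^{\mathsf M}_u$.

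Randomization does not help Markovian policies. Drawing all actions in advance expresses the return law of a randomized Markovian policy as a mixture of the laws of deterministic ones. Both OCEs and expected utilities are convex in this law.

### 2.1 Augmented MDP with a terminal loss

For a loss $\varphi:\mathbb R\to\mathbb R$, define $J_{H+1}(s,\theta)=\varphi(\theta)$ and

$$Q_h(s,\theta,a)=\mathbb E\big[J_{h+1}(s_{h+1},\theta-r_h)\mid s_h=s,a_h=a\big],\qquad J_h(s,\theta)=\min_aQ_h(s,\theta,a).$$

These are the Bellman equations of the AugMDP with budget $\theta$. By backward induction,

$$J(\theta):=J_1(s_1,\theta)=\min_\pi\mathbb E_\pi[\varphi(\theta-Z)],\tag{2}$$

where the minimum is over history-dependent policies.

Two kinds of objective need no budget. One is the expected sum of functions of $(h,r_h,s_{h+1})$. The other is the expected product of nonnegative such functions, for example $\mathbb E e^{-\beta Z}$. In both cases, backward induction gives a deterministic Markovian policy that is optimal among all policies.

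## 3 Meta-Algorithm with Frozen Budgets

Fix $\beta>0$ and take the loss $\varphi(t)=\min\{1,e^{\beta t}\}$. For $\theta\ge0$, the **frozen-budget policy** is

$$\pi^\theta_h(s)\in\arg\min_aQ_h(s,\theta,a).$$

It uses the same $\theta$ at every step, so it is Markovian. Below, $L_0$ is a sufficiently large universal constant.

> **Algorithm 1 (frozen budgets).** Input: a threshold $b>0$ and a parameter $L\ge0$.
> 1. Divide all rewards by $b$.
> 2. If $L<L_0$, set $m=0$ and $\beta=L+1$. Otherwise set $\Lambda=\log L$, $m=\lfloor L/\Lambda^2\rfloor$ and $\beta=L+\Lambda+m$.
> 3. Solve the AugMDP with loss $\varphi$.
> 4. List the policies $\pi^{i/\beta}$ for $i=0,\dots,m$.

**Theorem 3.1.** *Let $\tau\in(0,1]$. Suppose some policy $\pi$ has $C_\tau(\pi,b)\ge w>0$, and let $L\ge\log\frac{b}{\tau w}$. Then some policy $\pi'$ listed by Algorithm 1 and some $c\in(0,b]$ satisfy*

$$C_\tau(\pi',c)\ge \frac{w}{\Gamma(L)},\qquad \Gamma(L)=\begin{cases}2(L+1),&L<L_0,\\[2pt] \Big(1+O\big(\tfrac{\log\log L}{\log L}\big)\Big)\dfrac{L}{\log L},&L\ge L_0.\end{cases}$$

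*In particular, $\mathrm{CVaR}^\star_\tau\ge v$ implies $\mathrm{CVaR}^{\mathsf M}_\tau\ge(1-o(1))\,v/\ell\big(\tfrac1{\tau v}\big)$ as $\tau v\to0$, uniformly over MDPs.*

The last statement follows by taking $b\le1$, $w=v$ and $L=\log\frac1{\tau v}$. The main tool is a tail bound for frozen policies.

**Lemma 3.2.** *Let $\omega(y)=(e^{\beta y}-1)/(1-e^{-1})$. For all $\theta\ge0$ and $y\ge0$,*

$$\mathbb P_{\pi^\theta}(Z\le y)\le J(\theta)+\omega(y)\big(J(\theta)-J(\theta-1/\beta)\big).$$

A Chernoff bound would multiply the entire optimal loss by $e^{\beta y}$. Here only an *increment* of $J$ is multiplied. Among $m$ consecutive increments one must be small, and this is the source of the $\log\log$ factor.

**Remark: entropic policies do not suffice.** Let $\tau\le1/2$ and $c=\frac{\log2}{2\log(1/\tau)}$. Consider a single choice between two lotteries. The lottery $X$ pays $0$ with probability $\tau/2$ and $1/2$ otherwise. The lottery $X'$ pays $c$ with probability $\tau$ and $1$ otherwise. Their CVaRs are $1/4$ and $c$.

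However, $\mathbb Ee^{-\beta X'}<\mathbb Ee^{-\beta X}$ for every $\beta>0$. For $\beta\ge2\log(1/\tau)$, this follows from $\tau e^{-\beta c}\le\tau/2$. For smaller $\beta$, put $x=e^{-\beta/2}\in(\tau,1)$; the difference is then at least $(1-x)((1-\tau)x-\tau/2)>0$. So every risk-averse entropic criterion picks $X'$ and loses a factor $\Omega(\log(1/\tau))$.

### 3.1 Proof of the tail bound (Lemma 3.2)

Let $\mathcal C$ be the class of functions $F(\theta)=\psi(e^{\beta\theta})$ with $\psi:(0,\infty)\to[0,\infty)$ concave and nondecreasing. It contains $\varphi$, and it is closed under shifts of $\theta$, averages and minima. Hence $J_h(s,\cdot)\in\mathcal C$ for all $h,s$.

For $y\ge0$, define

$$\mathcal E[F](\theta,y):=F(\theta)+\omega(y)\big(F(\theta)-F(\theta-1/\beta)\big).$$

Geometrically, we take the line that meets $\psi$ at $e^{\beta\theta-1}$ and $e^{\beta\theta}$, and evaluate it at $e^{\beta(\theta+y)}$. For $F\in\mathcal C$ we have $\mathcal E[F](\theta,y)\ge F(\theta)\ge0$. Moreover,

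$$\mathcal E[F](\theta-r,y)\ge\mathcal E[F](\theta,y-r)\qquad\text{for }0\le r\le y.\tag{3}$$

Indeed, both sides evaluate a line at the same point $e^{\beta(\theta+y-r)}\ge e^{\beta\theta}$. By concavity, the first line is at least $\psi$ at $e^{\beta\theta}$, where the second line equals $\psi$. Also by concavity, the slope of the first line is at least that of the second. This proves (3).

We now show by backward induction that, for all $s$ and $y\ge0$,

$$\mathbb P_{\pi^\theta}(Y_h\le y\mid s_h=s)\le\mathcal E[J_h(s,\cdot)](\theta,y).$$

At $h=H+1$, the right side is at least $\varphi(\theta)=1$. For $h\le H$, let $a=\pi^\theta_h(s)$. Then $J_h(s,\theta)=Q_h(s,\theta,a)$, while $J_h(s,\theta-1/\beta)\le Q_h(s,\theta-1/\beta,a)$. Therefore

$$\begin{aligned}
\mathcal E[J_h(s,\cdot)](\theta,y)&\ge\mathcal E[Q_h(s,\cdot,a)](\theta,y)\\
&=\mathbb E\big[\mathcal E[J_{h+1}(s_{h+1},\cdot)](\theta-r_h,y)\big]\\
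&\overset{(i)}\ge\mathbb E\big[\mathbf 1\{r_h\le y\}\,\mathcal E[J_{h+1}(s_{h+1},\cdot)](\theta,y-r_h)\big]\\
&\overset{(ii)}\ge\mathbb P_{\pi^\theta}(Y_h\le y\mid s_h=s).
\end{aligned}$$

Step (i) uses (3) and nonnegativity. Step (ii) uses the induction hypothesis and the fact that $\pi^\theta$ is Markovian. Taking $h=1$ completes the proof. ∎

### 3.2 Proof of the CVaR guarantee (Theorem 3.1)

We will not use the bound $Z\le1$, so we may rescale to $b=1$. Put $\delta=\tau w$ and $G_i=\tau-J(i/\beta)$. Then $G_i$ is nonincreasing in $i$, and the hypotheses read

$$\mathbb E_\pi(1-Z)_+\le\tau-\delta,\qquad e^{-L}\le\delta.\tag{4}$$

For $\theta\le0$ we have $J_h(s,\theta)=e^{\beta\theta}J_h(s,0)$. Hence $\pi^0$ attains $\mathbb E_{\pi^0}e^{-\beta Z}=J(0)$. Since $(1-\beta z)_+\le e^{-\beta z}$,

$$C_\tau(\pi^0,1/\beta)\ge\frac{G_0}{\beta\tau}.\tag{5}$$

**Small $L$.** By convexity, $e^{-\beta z}\le(1-z)_++e^{-\beta}$ for $z\ge0$. With $\beta=L+1$, equations (2) and (4) give $G_0\ge\delta/2$. The claim follows from (5).

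**Large $L$.** Let $c=\beta^{-1}\log(m/\Lambda^2)$. We take $L_0$ large enough that $\Lambda\ge10$ and $m/\Lambda^2\ge\sqrt L$. Then $0<c\le\Lambda/\beta\le1$ and

$$c=\Big(1-O\Big(\frac{\log\Lambda}{\Lambda}\Big)\Big)\frac{\Lambda}{L}.$$

It thus suffices to attain the value $cw(1-5/\Lambda)$. If $G_0\ge\Lambda\delta$, then (5) gives the value $w\Lambda/\beta\ge cw$, and we are done. So assume $G_0<\Lambda\delta$.

We first bound $G_m$ from below. Let $\bar\theta=m/\beta$ and $\alpha=\bar\theta/(1-e^{-m})\le2/\Lambda^2$. Consider

$$F(z)=\alpha\,\varphi(-z)+(1-\alpha)\,\varphi(\bar\theta-z).$$

We have $F(0)=1$, $F(\bar\theta)=1-\bar\theta$, and $F(z)\le e^{m-\beta}\le\delta/L$ for $z\ge1$. Since $F$ is convex on each of $[0,\bar\theta]$ and $[\bar\theta,1]$, it follows that $F(z)\le(1-z)_++\delta/L$ for all $z\ge0$.

Taking expectations under $\pi$ and using (2) and (4), we get

$$\alpha G_0+(1-\alpha)G_m\ge\delta-\delta/L.$$

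As $\alpha G_0\le2\delta/\Lambda$, this gives $G_m\ge\delta(1-3/\Lambda)>0$.

Now $G_0-G_m<\Lambda\delta$, so some $i\in\{1,\dots,m\}$ has $G_{i-1}-G_i\le\Lambda\delta/m$. Apply Lemma 3.2 with $\theta=i/\beta$ and $y=c$. Since $\omega(c)\le2m/\Lambda^2$,

$$\mathbb P_{\pi^\theta}(Z\le c)\le\tau-G_m+\frac{2m}{\Lambda^2}\cdot\frac{\Lambda\delta}{m}\le\tau-\delta\Big(1-\frac5\Lambda\Big).$$

Therefore $C_\tau(\pi^\theta,c)\ge c-c\,\mathbb P_{\pi^\theta}(Z\le c)/\tau\ge cw(1-5/\Lambda)$. ∎

**Computational complexity of Algorithm 1.** Suppose we are given $v\le\mathrm{CVaR}^\star_\tau$. Round rewards down to multiples of $\iota=v/\big(H(2+\log\frac1{\tau v})\big)$. This lowers the optimum by at most $H\iota$, which does not affect the asymptotics. The true value of a Markovian policy is at least its rounded value.

After rounding, there are $O(1/\iota)$ thresholds $b$ to try, and each AugMDP involves $O((m+1)/\iota)$ budgets. Every listed policy can be evaluated by dynamic programming. The number of arithmetic operations is thus polynomial in the size of the MDP, $1/v$ and $\log(1/\tau)$.

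Exact values are not needed. If actions are only $\xi$-greedy, the induction in Lemma 3.2 adds at most $H(1+\omega(y))\xi$ to the bound. Likewise, $\mathbb E_{\pi^0}e^{-\beta Z}$ grows by at most $H\xi$.

## 4 Meta-Algorithm for General OCEs

A general utility also values outcomes above the threshold, possibly at many scales. To handle them, define the **reach** of a state,

$$\mu_h(s):=\max\Big\{t\ge0:\ \max_\pi\mathbb P_\pi(Y_h\ge t\mid s_h=s)\ge\tfrac12\Big\},\qquad\mu_{H+1}\equiv0.$$

For a function $f$, define the **marginal reward**

$$\tilde r_h:=f\big(r_h+\mu_{h+1}(s_{h+1})\big)-f\big(\mu_{h+1}(s_{h+1})\big).$$

It values $r_h$ on top of what could still be collected, so it does not depend on the past.

> **Algorithm 2 (general OCEs).** Input: a utility $u$ and a value $v>0$. Let $f(z)=u(\min\{z,1\})$ for $z\ge0$. Return the policy with the largest OCE among:
> 1. the policies listed by Algorithm 1 with $L=\log(2V_u^{\max}/v)$ and thresholds in $(0,1/2]$;
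> 2. for each $t\in(0,1]$, a deterministic Markovian minimizer of $\mathbb Ee^{-Z/t}$;
> 3. a deterministic Markovian maximizer of $\mathbb E\sum_h\tilde r_h$.

**Theorem 4.1.** *There is a universal constant $C$ with the following property. For every utility $u$ and every MDP with $\mathrm{OCE}_u^\star\ge v>0$, Algorithm 2 returns a deterministic Markovian policy $\pi'$ with*

$$\mathrm{OCE}_u(\pi')\ge\frac{v}{C\,\ell(V_u^{\max}/v)}.$$

The role of steps 2 and 3 is captured by a statement about expected utility.

**Theorem 4.2.** *Let $f:[0,1]\to\mathbb R$ be concave and nondecreasing with $f(0)=0$ and $f(z)\le z$, and extend it by $f(z)=f(1)$ for $z>1$. Suppose some policy $\pi$ has $\mathbb E_\pi f(Z)\ge v>0$. Then some policy $\pi'$ from steps 2 and 3 has*

$$\mathbb E_{\pi'}f(Z)\ge\frac{v}{260\,\ell(1/v)}.$$

The marginal reward undervalues $r_h$ only when a much larger return is within reach. In that situation, an entropic policy aimed at the larger return does well. The proof counts the scales at which this can happen.

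### 4.1 Proof for expected utilities (Theorem 4.2)

Let $M$ be the largest value of $\mathbb Ef(Z)$ among the policies in steps 2 and 3. Along a trajectory of $\pi$, put $T=\max_h\mu_h(s_h)$ and $U=Z+T$.

**Step 1: the marginal reward.** Under any policy,

$$f(Z)=\sum_h\big(f(r_h+Y_{h+1})-f(Y_{h+1})\big).$$

Each summand is nonnegative and nonincreasing in $Y_{h+1}$. Given the history up to $s_{h+1}$, we have $Y_{h+1}\le\mu_{h+1}(s_{h+1})$ with probability at least $1/2$. Hence every policy satisfies $\mathbb Ef(Z)\ge\frac12\mathbb E\sum_h\tilde r_h$. Applying this to the policy of step 3 gives $\mathbb E_\pi\sum_h\tilde r_h\le2M$.

By concavity, $\tilde r_h\ge f(r_h+T)-f(T)$, and the map $x\mapsto f(x+T)-f(T)$ is subadditive. Thus

$$\mathbb E_\pi[f(U)-f(T)]\le2M.\tag{6}$$

**Step 2: the entropic policies.** For $t\in(0,1]$, let $p(t)$ be the largest probability of $\{Z\ge t\}$ over all policies. We have

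$$f(z)\ge f(t)(1-e^{-z/t})\ge(1-e^{-1})f(t)\,\mathbf 1\{z\ge t\}.$$

The policy of step 2 maximizes the expectation of the middle expression, so $M\ge(1-e^{-1})f(t)p(t)$.

Next, follow $\pi$ until the reach is first at least $t$, and then switch to a policy that attains the reach. This shows $\mathbb P_\pi(T\ge t)\le2p(t)$, and hence $\mathbb P_\pi(U\ge t)\le3p(t/2)$. Since $f(t)\le2f(t/2)$,

$$f(t)\,\mathbb P_\pi(U\ge t)\le10M.\tag{7}$$

**Step 3: counting scales.** For $j\ge0$, let $z_j$ be the smallest point with $f(z_j)=2^{-j}f(1)$, and let $\sigma_j=f(z_j)/z_j$. Then $z_j\downarrow0$ and $v\le\sigma_0\le\sigma_1\le\dots\le1$. Fix $g>1$. Set $w_0=w_1=1$ and

$$w_j=\frac1{\log g}\sum_{n\ge0}2^{-n}\log\frac{\sigma_{j+n}}{\sigma_{j-2}}\qquad(j\ge2).$$

For fixed $n$, summing over $j$ counts each increment $\log(\sigma_{l+1}/\sigma_l)$ at most $n+2$ times. As $\sum_{n\ge0}2^{-n}(n+2)=6$,

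$$\sum_jw_j\le2+\frac{6\log(1/v)}{\log g}.\tag{8}$$

We claim that every trajectory satisfies

$$f(Z)\le2g\big(f(U)-f(T)\big)+2\sum_jw_jf(z_j)\mathbf 1\{U\ge z_j\}.\tag{9}$$

We may assume $Z>0$. Let $i$ and $j$ be the smallest indices with $z_i\le Z$ and $z_j\le U$. Then $j\le i$ and $f(Z)\le2f(z_i)=2\cdot2^{j-i}f(z_j)$. There are three cases.

- If $j\le1$, then $w_j=1$, and (9) holds.
- If $j\ge2$ and $\sigma_i>g\sigma_{j-2}$, then $w_j\ge2^{j-i}$, and (9) holds.
- If $j\ge2$ and $\sigma_i\le g\sigma_{j-2}$, note that $U<z_{j-1}$. So the slope of $f$ over $[T,U]$ is at least its slope over $[z_{j-1},z_{j-2}]$, which is at least $\sigma_{j-2}/2$. Hence $f(Z)\le\sigma_iZ\le g\sigma_{j-2}Z\le2g(f(U)-f(T))$.

Taking expectations in (9) and using (6)–(8) gives

$$v\le M\Big(4g+40+\frac{120\log(1/v)}{\log g}\Big).$$

Choose $g=\sqrt L$ with $L=\max\{\log(1/v),e\}$. Since $\ell(1/v)\ge\max\{\sqrt L,e\}$, the bracket is at most $260\,\ell(1/v)$. ∎

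### 4.2 Proof of the main guarantee (Theorem 4.1)

Write $\bar u(y)=-u(-y)$ for $y\ge0$. This function is convex with $\bar u(0)=0$, so $\bar u(y)/y$ is nondecreasing. Choose $\pi$ and $b\in[0,1]$ with

$$v\le\Big(b-\mathbb E_\pi\bar u\big((b-Z)_+\big)\Big)+\mathbb E_\pi u\big((Z-b)_+\big).$$

One of the two terms is at least $v/2$.

**Second term.** In this case $\mathbb E_\pi f(Z)\ge v/2$. Taking $b=0$ in (1) shows that $\mathrm{OCE}_u(\pi')\ge\mathbb E_{\pi'}f(Z)$ for every $\pi'$. So Theorem 4.2 yields a value of at least $v/(520\,\ell(2/v))$.

**First term.** In this case $b>0$. Let $d=b/2$ and $\tau=d/\bar u(d)\in[1/V_u^{\max},1]$. For $0\le z<d$,

$$\bar u(b-z)\ge(b-z)/\tau\ge2(d-z)/\tau.$$

Hence $C_\tau(\pi,d)\ge v/4$. Since $4d/(\tau v)\le2V_u^{\max}/v$, Theorem 3.1 applies with the parameter $L$ of step 1. It gives a listed policy $\pi'$ and $c\le d$ with $C_\tau(\pi',c)\ge v/(4\Gamma(L))$. Finally, $\bar u(y)\le y/\tau$ for $y\le d$, so

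$$\mathrm{OCE}_u(\pi')\ge c-\mathbb E_{\pi'}\bar u\big((c-Z)_+\big)\ge C_\tau(\pi',c).$$

Both $\ell(2/v)$ and $\Gamma(L)$ are $O(\ell(V_u^{\max}/v))$, which proves the theorem. ∎

**Computational complexity of Algorithm 2.** Round rewards down to multiples of $\iota=v/(4H)$. Rounding $b$ down to this grid costs at most $\iota$ more. The bound $M\ge(1-e^{-1})f(t)p(t)$ extends from grid points $t$ to all $t$ by rounding $t$ up. The reach is computed in the AugMDP with an indicator loss. So it suffices to run the algorithm on the grid with input $v/2$. The number of arithmetic operations and evaluations of $u$ is polynomial in the size of the MDP, $1/v$ and $\log V_u^{\max}$.

## 5 Lower Bounds

Theorem 3.1 is sharp both as an existence statement and as an algorithm.

**Theorem 5.1.** *Let $\tau\le1/2$ and $v\le1/4$. The following hold when $\tau v$ is sufficiently small, with $o(1)\to0$ as $\tau v\to0$.*

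*(a) There is an MDP with two actions, and with horizon and number of states $O(\ell(\frac1{\tau v}))$, in which*

$$\mathrm{CVaR}_\tau^\star\ge v\qquad\text{and}\qquad\mathrm{CVaR}_\tau^{\mathsf M}\le(1+o(1))\,v/\ell\big(\tfrac1{\tau v}\big).$$

*(b) For fixed rational $\tau$ and $v$, it is NP-hard to distinguish MDPs with $\mathrm{CVaR}_\tau^{\mathsf M}\ge v$ from MDPs with $\mathrm{CVaR}_\tau^{\mathsf M}\le(1+o(1))\,v/\ell\big(\tfrac1{\tau v}\big)$.*

Since $V_u^{\max}=1/\tau$ for CVaR, part (a) shows that the dependence of Theorem 4.1 on $V_u^{\max}$ and $v$ is optimal up to the constant $C$. Theorem 4.2 is also tight in its own right.

**Theorem 5.2.** *For every integer $k\ge1$, let $v_k=(8k^2)^{-k}$. There are a function $f$ as in Theorem 4.2 and a two-action MDP in which some policy has $\mathbb Ef(Z)\ge v_k$, while every Markovian policy has $\mathbb Ef(Z)\le268\,v_k/k$.*

As $\ell(1/v_k)=(2+o(1))k$, this matches Theorem 4.2 up to a constant. The proof is in Appendix A.

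### 5.1 Proof of the CVaR lower bounds (Theorem 5.1)

**Junctions.** A *junction* is a reward-free sub-MDP of fixed duration with two entrance states, called *main* and *side*. It ends with a choice between two actions, *continue* and *gamble*. We call it *$\kappa$-confusing* if every deterministic Markovian policy does at least one of the following:

- from the main entrance, it gambles with probability at least $\kappa$;
- from the side entrance, it continues with probability at least $\kappa$.

A single state that serves as both entrances is $1$-confusing.

**Setting up the MDP.** Fix a rational $\kappa\in(0,1]$. Let

$$L=\log\tfrac1{\tau v},\qquad\delta=2\tau v,\qquad R=\lceil2L/\kappa^2\rceil,\qquad p_j=R^{-j}/4.$$

Let $k$ be the largest integer with $\kappa^2p_{k-1}\ge2\delta$. Then $k=(1+o(1))L/\log L$. Define

$$q_j=\frac{2\delta}{\kappa^2p_{j-1}}\le1\quad(1\le j<k),\qquad\varepsilon=\frac{2k}{\kappa^2R}\le\frac kL,\qquad B=\tau-(1+\varepsilon)\delta.$$

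For large $L$ we have $\varepsilon\le1$, $0\le B\le1/2$ and $\sum_jp_j\le1/2$.

Place $k-1$ junctions in series, and call the reward $1/(2k)$ a *unit*. The first transition has the following outcomes.

- With probability $B$, the episode ends with return $0$.
- With probability $p_0$, the agent receives one unit and goes to the main entrance of junction 1.
- With probability $p_j$, for $1\le j<k$, it waits without reward until junction $j$ begins, and enters by the side entrance.
- Otherwise, the episode ends with return $1/2$.

In junction $j$, continuing pays one unit and leads to the next main entrance, or ends the episode if $j=k-1$. Gambling ends the episode; it pays $0$ with probability $q_j$ and $1/2$ otherwise. All returns lie in $[0,1]$.

**A good policy.** Continue after a main entrance and gamble after a side entrance. The return is $1/2$ except with probability

$$B+\sum_{j=1}^{k-1}p_jq_j\le B+\varepsilon\delta=\tau-\delta.$$

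So the CVaR is at least $\delta/(2\tau)=v$.

**Markovian policies.** Suppose the junctions are $\kappa$-confusing, and fix a deterministic Markovian policy. Let $j$ be the last junction in which it continues from the side entrance with probability at least $\kappa$. Set $j=0$ if there is none. In either case, with probability at least $\kappa p_j$ the agent proceeds past stage $j$ holding exactly one unit, where stage $0$ is the first transition.

If $j=k-1$, the episode ends there, and $\kappa p_{k-1}\ge2\delta$. Otherwise, the policy gambles from the main entrance of junction $j+1$ with probability at least $\kappa$. Being Markovian, it does so regardless of the reward already collected. The episode then ends with exactly one unit with probability at least $\kappa^2p_jq_{j+1}=2\delta$.

Thus the return has mass at least $B$ at zero and mass at least $2\delta\ge\tau-B$ at $1/(2k)$. The CVaR is the mean of the worst $\tau$-fraction of outcomes, so it is at most

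$$\frac{\tau-B}{2k\tau}=\frac{(1+\varepsilon)v}{k}=(1+o(1))\frac{v}{\ell(1/(\tau v))}.\tag{10}$$

By Section 2, the same bound holds for randomized Markovian policies. Using single-state junctions proves (a).

**Hardness.** We use the following result of Feige (1998). Consider 3CNF formulas in which each clause has three distinct variables and each variable occurs in exactly five clauses. For some rational $\gamma>0$, it is NP-hard to distinguish satisfiable formulas from formulas in which every assignment violates at least a $\gamma$-fraction of the clauses.

Given such a formula with $n$ variables and $5n/3$ clauses, build a junction with one state for each clause, variable and literal. The main entrance leads to a uniformly random clause, where the agent picks one of its three literals. The side entrance leads to a uniformly random variable, where the agent picks one of its two literals. The agent then moves to the state of the chosen literal, where it continues or gambles.

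Suppose the formula has a satisfying assignment. Pick true literals at clauses and false literals at variables. Continue at true literals and gamble at false ones. This Markovian policy implements the good policy above, so $\mathrm{CVaR}^{\mathsf M}_\tau\ge v$.

Suppose instead that every assignment violates a $\gamma$-fraction of the clauses. Given a deterministic Markovian policy, define an assignment by declaring false the literal picked at each variable. Every violated clause picks a false literal.

- If the policy gambles at the picked literal for at least half of the violated clauses, it gambles from the main entrance with probability at least $\gamma/2$.
- Otherwise, at least $5\gamma n/6$ clauses pick false literals at which it continues. These comprise at least $\gamma n/6$ distinct literals. So it continues from the side entrance with probability at least $\gamma/6$.

The junction is therefore $(\gamma/6)$-confusing. Building the MDP with $\kappa=\gamma/6$ takes polynomial time, and (10) proves (b). ∎

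**Remark: short horizons.** For CVaR, the factor is also at most $H$. The product $\prod_h(1-Hr_h/b)_+$ lies between $(1-HZ/b)_+$ and $(1-Z/b)_+$. A Markovian minimizer $\pi'$ of its expectation thus satisfies $C_\tau(\pi',b/H)\ge C_\tau(\pi,b)/H$ for every $\pi$. The construction in (a) has horizon $k$ and remains valid for smaller $k$. So, in the range of Theorem 5.1, the worst-case factor at horizon $H$ is $(1+o(1))\min\{H,\ell(\frac1{\tau v})\}$.

## 6 Conclusion

We determined the worst-case value of history in RL with static OCE risks. Markovian policies lose at most a factor of order $\ell(V_u^{\max}/v)$. For CVaR, freezing the budget in a suitable AugMDP achieves the optimal leading constant, and no polynomial-time algorithm has a better worst-case guarantee unless P = NP. Our results concern policy classes and planning, and their multiplicative form relies on nonnegative rewards. They do not address the sample complexity of learning these policies, or the corresponding ratio for nonnegative costs.

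## Appendix A: Proof of the Expected-Utility Lower Bound

We use a tree in which a policy with memory finds a prize at little risk, while a Markovian policy can find one only by accepting a comparable risk of termination. This idea is due to Kiefer et al. (2019). We prove the quantitative version we need and then stack $k$ trees at different reward scales.

### A.1 A percolation bound

The following lemma is a special case of the comparison between percolation and electrical networks (Lyons, 1992). We include a direct proof.

**Lemma A.1.** *Open the edges of a binary tree of depth $k\ge1$ independently, each with its own probability of at most $3/4$. Let $S$ count the non-root nodes connected to the root. Then the root is connected to a leaf with probability at most $16\,\mathbb ES/k^2$.*

*Proof.* For a node $x$, let $t_x$ be the probability that it is connected to a leaf below it. Let $\rho_x=-\log(1-t_x)$, and let $S_x$ count the proper descendants connected to $x$. We show by induction that $i^2\rho_x\le16\,\mathbb ES_x$ when $x$ has height $i\ge1$. The lemma follows since $t_x\le\rho_x$.

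Let $p_y$ be the opening probability of the edge to a child $y$, and let $g(t)=-\frac43\log(1-\frac34t)$. By convexity, $g(t)\le2t$ on $[0,1]$, and

$$\rho_x=\sum_y-\log(1-p_yt_y)\le\sum_yp_y\,g(t_y).$$

Since $\mathbb ES_x=\sum_yp_y(1+\mathbb ES_y)$, it suffices to show $i^2g(t_y)\le16(1+\mathbb ES_y)$. This is clear if $i=1$ or $t_y=0$.

Otherwise $0<t_y<1$. Comparing power series in $t_y$ gives

$$\rho_y-g(t_y)\ge\tfrac14(\rho_y-t_y)\ge\tfrac18t_y\rho_y.$$

Dividing by $g(t_y)\rho_y$ yields $1/g(t_y)\ge1/16+1/\rho_y$. By Cauchy–Schwarz and the induction hypothesis,

$$i^2\le\Big(\frac1{16}+\frac1{\rho_y}\Big)\big(16+(i-1)^2\rho_y\big)\le\frac{16(1+\mathbb ES_y)}{g(t_y)}.\qquad∎$$

### A.2 One stage

Let $N=4k^2$. A *stage* is a depth-first traversal of a binary tree of depth $k$. At each edge whose parent has been reached, the agent either skips or attempts it. An attempt reaches the child with probability $3/4$. Each arrival at a child *kills* the agent with probability $1/N$, which ends the episode. Surviving an arrival at a leaf earns a prize.

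After a skip or a failed attempt, the agent waits until the time allotted to that subtree has passed. Thus each edge has a single decision state at a fixed time. A deterministic Markovian policy is just a set of edges to attempt.

**With memory.** Attempt every edge until the first prize is earned, and skip all later edges. Ignoring killing, let $t_i$ be the probability of finding a prize below a node of height $i$, and let $e_i$ be the expected number of arrivals. Then $t_0=1$, $e_0=0$, and by induction

$$t_i=1-\big(1-\tfrac34t_{i-1}\big)^2\ge\tfrac89,\qquad e_i=\big(2-\tfrac34t_{i-1}\big)\cdot\tfrac34(1+e_{i-1})\le1+e_{i-1}.$$

So $e_k\le k$, and this policy is killed within the stage with probability at most $k/N=1/(4k)$.

**Without memory.** Fix a deterministic Markovian policy. Let $d$ be its probability of being killed in the stage, and let $X$ be its number of prizes. We claim that

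$$\mathbb EX\le Nd,\qquad\mathbb P(X\ge1)\le65d.\tag{11}$$

The first bound holds because $d$ equals $1/N$ times the expected number of arrivals.

For the second, let the traversal run to completion and merely record kills. Let $S$ be the number of arrivals. Conditional on no kill, the reached nodes are still distributed as the root cluster of an independent percolation, because the no-kill event factorizes over the two branches below each node. The opening probabilities remain at most $3/4$, because a closed edge guarantees no kill in its branch. Lemma A.1 gives

$$\mathbb P(X\ge1,\text{ no kill})\le\frac{16}{k^2}\,\mathbb E\big[S(1-1/N)^S\big]\le\frac{16N}{k^2}\,d=64d.$$

Here we used $\frac SN(1-\frac1N)^S\le1-(1-\frac1N)^S$. Adding the probability $d$ of a kill proves (11).

### A.3 Proof of Theorem 5.2

Place $k$ stages in series, with prizes of size $N^j$ in stage $j$. An agent that survives a stage proceeds to the next with probability $1/2$; otherwise the episode ends. Let

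$$F(z)=\sum_{j=1}^k2^j\min\{z/N^j,1\}.$$

This function is concave and nondecreasing, with $F(0)=0$. Also $F(z)\le z$, since $N\ge4$.

The policy with memory earns a prize in stage $j$ with probability at least $2^{-(j-1)}(\frac89-\frac14)\ge2^{-j}$. Hence it has $\mathbb EF(Z)\ge k$.

Now fix a deterministic Markovian policy. Let $X_j$ be its number of prizes in stage $j$, and let $d_j$ be its probability of being killed there, given that it enters. It enters stage $j$ with probability $2^{-(j-1)}\prod_{i<j}(1-d_i)$. By subadditivity,

$$F(Z)\le\sum_jF(X_jN^j)\le\sum_j2^{j+1}\Big(\mathbf 1\{X_j\ge1\}+\frac{2X_j}N\Big).$$

Applying (11) in each stage gives

$$\mathbb EF(Z)\le4\cdot67\sum_jd_j\prod_{i<j}(1-d_i)\le268.$$

By Section 2, this bound extends to randomized Markovian policies.

Finally, returns are at most $D=k(2N)^k$. Divide all rewards by $D$ and take $f(z)=F(Dz)/D$. The two bounds become $k/D=v_k$ and $268/D=268\,v_k/k$. ∎
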